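# MAXIMAL GAUSSIAN ANTICONCENTRATION INEQUALITIES AND TOTAL VARIATION ERROR BOUNDS IN SLEPIAN'S COMPARISON THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known error bounds in Slepian's comparison theorem control the Kolmogorov distance between the maxima of two Gaussian vectors in $\mathbb R^d$ at the rates $\sqrt\Delta\log d$ and $\Delta(\log d)/(1-\rho^*)$. Here $\Delta$ is the entrywise covariance error and $\rho^*$ is the largest absolute correlation. We prove that, for vectors with a common mean vector and unit variances, both rates hold in total variation distance. The covariance matrices may be singular, the constants are explicit, and a Gaussian width replaces part of the dependence on $d$ in the first rate and all of it in the second. A third bound involves neither $d$ nor $\rho^*$ and is linear in the relative covariance error on triples of coordinates. Nearly equal variances are allowed at the cost of an additive term. The proofs rest on a second-order anticoncentration inequality in which each mixed derivative of the joint distribution function is maximized separately along a line. Examples show that the second rate is attained for small $\Delta$, that the restriction on the variances cannot be dropped, and that triples cannot be replaced by pairs.

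**MATHEMATICS SUBJECT CLASSIFICATION 2020.** Primary 60E15; Secondary 60G15, 62E17

**KEYWORDS.** Anticoncentration, Gaussian comparison, total variation distance, density of maximum, Gaussian width

## 1. INTRODUCTION

Consider Gaussian vectors $X\sim N(\mu,\Sigma^X)$ and $Y\sim N(\mu,\Sigma^Y)$ in $\mathbb R^d$, $d\ge2$, with positive marginal variances and largest components $X_{\max}$ and $Y_{\max}$. Slepian [12] showed that $X_{\max}$ and $Y_{\max}$ are stochastically ordered if the two covariance matrices have the same diagonal and are ordered entrywise. Error bounds in this theorem measure how far apart the two laws can be when the covariance matrices are merely close. To describe them, put $\sigma_i^2=\Sigma^X_{i,i}\wedge\Sigma^Y_{i,i}$ and

$$
\Delta_{i,j}=\frac{\Sigma^Y_{i,j}-\Sigma^X_{i,j}}{\sigma_i\sigma_j},\qquad
\Delta^{\rm diag}=\max_i|\Delta_{i,i}|,\qquad
\Delta=\Delta^{\rm diag}+\max_{i\ne j}|\Delta_{i,j}|.
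$$

Let $\rho^*$ be the largest absolute correlation between two distinct components of $X$ or of $Y$. Zhang [13, Theorem 1] proved explicit one-sided inequalities which give

$$
\sup_t\big|\mathbb P\{X_{\max}\le t\}-\mathbb P\{Y_{\max}\le t\}\big|\le C\min\Big\{\sqrt\Delta,\ \frac{\Delta}{1-\rho^*}\Big\}\log d. \tag{1.1}
$$

The square-root rate in (1.1) is due to Chernozhukov, Chetverikov, Kato and Koike [3], who improved the cube-root rate of [2]. Versions of the linear rate for rectangles appear in Fang, Koike, Liu and Zhao [8, Proposition 1.1], with an extra factor $|\log\Delta|$, and in [14, Lemma 12].

Recent work measures the covariance error in relative terms. Let $\eta_m$ be the smallest $\eta\ge0$ such that

$$
\big|u^\top(\Sigma^Y-\Sigma^X)u\big|\le\eta\,\big(u^\top\Sigma^Xu\wedge u^\top\Sigma^Yu\big)
$$

for all $u$ with at most $m$ nonzero entries, with $\eta_m=\infty$ if there is no such $\eta$. For centered $X$ with unit variances, Lopes and Masini [9, Theorem 2.2] obtained a nearly linear bound in a discrepancy that tests only the vectors $e_i$ and $e_i\pm e_j$, and so is at most $\eta_2$. Chernozhukov and Koike [5, Proposition 5] improved the bound to $C(\mathbb E\|X\|_\infty)^2$ times that discrepancy.

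All of these results concern distribution functions or rectangles, so they compare the laws of the maxima on intervals. We compare them on all Borel sets, that is, in the distance

$$
d_{\rm TV}(X_{\max},Y_{\max})=\sup_{B}\big|\mathbb P\{X_{\max}\in B\}-\mathbb P\{Y_{\max}\in B\}\big|.
$$

This is half the $L_1$ distance between the two densities, and it is the smallest value of $\mathbb P\{X_{\max}\ne Y_{\max}\}$ over all couplings. The total variation distance between the whole vectors is of little help here. It is governed by a Frobenius norm [6], and it equals one when the supports differ.

For a correlation matrix $\rho$ and $\xi\sim N(0,\rho)$, define the Gaussian width $w(\rho)$ by

$$
w^2(\rho)=\mathbb E(\xi^*)^2,\qquad \xi^*=\Big(\max_i\xi_i\Big)_+ .
$$

Let $\rho(s)$ be the correlation matrix of $\Sigma(s)=(1-s)\Sigma^X+s\Sigma^Y$, and let $w=\max_{0\le s\le1}w(\rho(s))$. We check in Section 3 that

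$$
w^2\le\min\big\{2\log d,\ w^2(\rho(0))+w^2(\rho(1))\big\}. \tag{1.2}
$$

**Theorem 1.** *Let $X\sim N(\mu,\Sigma^X)$ and $Y\sim N(\mu,\Sigma^Y)$, with arbitrary $\mu\in\mathbb R^d$ and possibly singular covariance matrices. Suppose that all $2d$ marginal variances lie in $[\sigma^2,(1+\delta)\sigma^2]$ for some $\sigma>0$ and $\delta\ge0$. Then*

$$
d_{\rm TV}(X_{\max},Y_{\max})\le\min\bigg\{3w\sqrt{\Delta\log(4d)},\ \ \frac{2w^2\Delta}{1-(\rho^*)^2},\ \ \frac94\,w^2\eta_3\bigg\}+(1+w^2)\delta, \tag{1.3}
$$

*where the second entry is omitted if $\rho^*=1$. The same bound holds for $d_{\rm TV}(\|X\|_\infty,\|Y\|_\infty)$, with $2d$ in place of $d$ and with $\|\xi\|_\infty$ in place of $\xi^*$ in the definition of $w$.*

For unit variances we may take $\delta=0$, and both rates in (1.1) then hold in total variation. In this case the second entry of (1.3) is at most $4\Delta(\log d)/(1-\rho^*)$, which is the bound that [13] gives for the Kolmogorov distance. So the linear bound loses nothing, even in the constant.

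Theorem 1 also implies (1.1) for arbitrary variances. Apply it to $(X_i-t)/\sigma_i$ and $(Y_i-t)/\sigma_i$, for which one can take $\delta=\Delta^{\rm diag}$, and use $B=(-\infty,0]$. A one-sided form is given in Corollary 1.

The third entry of (1.3) is a total variation counterpart of the relative bounds in [5, 9]. For example, let $X$ be centered with unit variances, and let $\Sigma^Y$ be the sample second moment matrix of $n$ independent copies of $X$, with $\log d=o(n)$. The usual concentration bound for $3\times3$ sample covariance matrices and a union bound over triples give $\eta_3\vee\delta=O_{\mathbb P}(\sqrt{(\log d)/n})$. The Gaussian multiplier bootstrap therefore estimates the law of $X_{\max}$ with total variation error $O_{\mathbb P}((\log d)^{3/2}/\sqrt n)$, whatever the correlation matrix.

Section 2 develops the anticoncentration inequalities, and Section 3 proves Theorem 1. Section 4 shows that the second entry of (1.3) has the right order for small $\Delta$, which answers a question in [8, Remark 1.3]. It also shows that $\delta$ cannot be replaced by $\Delta^{\rm diag}$, nor $\eta_3$ by $\eta_2$. Both replacements are valid for the Kolmogorov distance, so the two distances behave differently.

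Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\mathbf 1=(1,\dots,1)^\top$, and $a_\pm=\max(\pm a,0)$. The letters $c$ and $C$ denote positive numerical constants. For three distinct indices, $\sum_{\rm cyc}$ is the sum over the three ways of splitting them into a pair $\{i,j\}$ and a remaining index $k$.

## 2. MAXIMAL ANTICONCENTRATION INEQUALITIES FOR GAUSSIAN MAXIMA

In this section $\rho$ is a positive definite correlation matrix, $\xi\sim N(0,\rho)$, and $w=w(\rho)$. Let $G(y)=\mathbb P\{\xi_i\le y_i\ \forall i\}$, with partial derivatives indicated by subscripts. For a set $I$ of distinct indices,

$$
G_I(y)=\phi_I(y_I)\,\mathbb P\{\xi_k\le y_k\ \forall k\notin I\mid \xi_I=y_I\}, \tag{2.1}
$$

where $\phi_I$ is the density of $\xi_I$. Thus $G_I$ is nonnegative and has Gaussian decay along every line parallel to $\mathbf 1$.

Let $D=\sum_k\partial/\partial y_k$. For $x\in\mathbb R^d$ and a function $f=f(y)$, put

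$$
\langle f\rangle_x=\int_{\mathbb R}f(x+t\mathbf 1)\,dt,\qquad V_x(f)=\tfrac12\langle|Df|\rangle_x .
$$

If $f(x+t\mathbf 1)\to0$ as $t\to\pm\infty$, then

$$
\sup_t|f(x+t\mathbf 1)|\le V_x(f)=\langle(Df)_-\rangle_x. \tag{2.2}
$$

The variable $\max_i(\xi_i-x_i)$ has density $DG(x+t\mathbf 1)$. If $J$ is the maximizing index, then (2.1) gives

$$
\langle g(y_i)G_i\rangle_x=\mathbb E\big[g(\xi_i)I\{J=i\}\big] \tag{2.3}
$$

for measurable $g$ of polynomial growth.

Nazarov's inequality [10] and its width version [5, Theorem 1] bound $\sum_iG_i$ at a single point. We begin with a version in which each term may be evaluated at its own point of a line. It controls the effect of changing the means and variances.

**Theorem 2.** *For all $x\in\mathbb R^d$, $\sum_iV_x(G_i)\le\mathbb E\xi^*\le w$. Moreover, for $\mu,\mu'\in\mathbb R^d$ and $1\le a_i\le1+\varepsilon$,*

$$
d_{\rm TV}\Big(\max_i(\mu_i+\xi_i),\ \max_i(\mu_i'+\xi_i)\Big)\le w\|\mu-\mu'\|_\infty, \tag{2.4}
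$$

$$
d_{\rm TV}\Big(\max_i(\mu_i+\xi_i),\ \max_i(\mu_i+a_i\xi_i)\Big)\le(1+w^2)\varepsilon. \tag{2.5}
$$

*Proof of Theorem 2.* By (2.1), $G_i(y)=\varphi(y_i)\mathbb P\{\xi_k-\rho_{i,k}\xi_i\le y_k-\rho_{i,k}y_i\ \forall k\ne i\}$. The probability does not change when $y$ moves in the direction of the $i$th column of $\rho$. This gives the identity

$$
\sum_k\rho_{i,k}G_{i,k}=-y_iG_i, \tag{2.6}
$$

which is (2.26) of [13]. Consequently,

$$
DG_i=-y_iG_i+\sum_{j\ne i}(1-\rho_{i,j})G_{i,j}\ \ge\ -y_iG_i. \tag{2.7}
$$

By (2.2) and (2.3), $\sum_iV_x(G_i)\le\sum_i\langle(y_i)_+G_i\rangle_x\le\mathbb E\xi^*$. The derivative of the density $DG(x+t\mathbf 1)$ in $x_i$ is $DG_i(x+t\mathbf 1)$, so integration along the segment from $x=-\mu$ to $x=-\mu'$ yields (2.4).

For (2.5), we first stretch only the positive values of the $\xi_i$. For $0\le s\le1$, let $\psi_{i,s}(z)=z+s(a_i-1)z_+$, and let $y=y(t,s)$ have coordinates $y_i=\psi_{i,s}^{-1}(t-\mu_i)$. The density of $\max_i\{\mu_i+\psi_{i,s}(\xi_i)\}$ is

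$$
f_s(t)=\sum_i(\partial_ty_i)G_i(y)\le DG(y),
$$

with equality at $s=0$. Since $\partial_sy_i=-(a_i-1)(y_i)_+\partial_ty_i\le0$, (2.7) gives

$$
\partial_s\{DG(y)\}\le\varepsilon\sum_i(y_i)_+^2(\partial_ty_i)G_i(y).
$$

The right-hand side is nonnegative. Its integral in $t$ is $\varepsilon\,\mathbb E(\xi_{J_s})_+^2\le\varepsilon w^2$, where $J_s$ maximizes $\mu_i+\psi_{i,s}(\xi_i)$. Hence $\int(f_1-f_0)_+\le\varepsilon w^2$.

Now let $\tilde y_i=(t-\mu_i)/a_i$, so that $\max_i(\mu_i+a_i\xi_i)$ has density $\tilde f(t)=\sum_iG_i(\tilde y)/a_i$. For each $i$, either $y_i(t,1)=\tilde y_i$ or $y_i(t,1)\le\tilde y_i\le0$. By (2.7), $DG$ is nondecreasing in $y_i$ on $\{y_i\le0\}$. Therefore

$$
f_1(t)\le DG(y(t,1))\le DG(\tilde y)\le(1+\varepsilon)\tilde f(t).
$$

Thus $\int(f_1-\tilde f)_+\le\varepsilon$, and (2.5) follows by the triangle inequality. ∎

We turn to the second order. Zhang [13, Theorem 3] bounded a weighted sum of the $G_{i,j}$ at a single point. To compare densities we need their variation along a line, which involves third derivatives. Nevertheless, the next theorem requires no lower bound on the eigenvalues of the $3\times3$ submatrices of $\rho$. Put

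$$
B_{i,j}(x)=\big\langle(y_i+y_j)_+G_{i,j}\big\rangle_x .
$$

**Theorem 3.** *The following hold for every $x\in\mathbb R^d$.*

(i) *If $0<\alpha^2\le2\min_{i\ne j}(1-\rho_{i,j})$, then*

$$
\sum_{i<j:\ 1-\rho_{i,j}^2\ge\alpha^2}V_x(G_{i,j})\le\frac{2w^2}{\alpha^2}.
$$

*In particular,*

$$
\sum_{i<j}\ \sup_t\,G_{i,j}(x+t\mathbf 1)\le\frac{2w^2}{1-\max_{i\ne j}\rho_{i,j}^2}.
$$

(ii) $\displaystyle\sum_{i<j}(1+\rho_{i,j})V_x(G_{i,j})\le\frac43\sum_{i<j}B_{i,j}(x).$

(iii) *Let $K$ be a symmetric matrix with $|u^\top Ku|\le\eta\,u^\top\rho u$ for all $u$ with at most three nonzero entries, and let $H_{i,j}=K_{i,j}-\rho_{i,j}(K_{i,i}+K_{j,j})/2$. Then*

$$
V_x\Big(\sum_{i<j}H_{i,j}G_{i,j}\Big)\le\frac94\,\eta w^2 .
$$

The matrix $H$ in (iii) is the derivative at $s=0$ of the correlation matrix of $\rho+sK$.

In the proof, the third derivative $G_{i,j,k}$ appears with the coefficient

$$
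\kappa_{k|i,j}=1+\rho_{i,j}-\rho_{i,k}-\rho_{j,k}.
$$

This is negative when the triangle with vertices $\xi_i,\xi_j,\xi_k$ in $L_2(\mathbb P)$ is obtuse at $\xi_k$, so the term cannot be discarded as in (2.7). We show instead that the other two angles of the same triangle compensate for an obtuse one. Let $\ell_{i,j}=\sqrt{2(1-\rho_{i,j})}$ denote the side lengths.

**Lemma 1.** *For any three distinct indices,*

$$
\sum_{\rm cyc}(\kappa_{k|i,j})_-\le\frac13\sum_{\rm cyc}\kappa_{k|i,j}, \tag{2.8}
$$

$$
\sum_{\rm cyc}\frac{\sqrt{1-\rho_{i,j}^2}}{1+\rho_{i,j}}(\kappa_{k|i,j})_-\le\frac12\sum_{\rm cyc}\ell_{i,j}\kappa_{k|i,j}, \tag{2.9}
$$

*and, with $H$ and $\eta$ as in Theorem 3(iii),*

$$
\bigg|\sum_{\rm cyc}\frac{H_{i,j}}{1+\rho_{i,j}}\kappa_{k|i,j}\bigg|\le2\sqrt3\,\eta\sum_{\rm cyc}(1-\rho_{i,j})\kappa_{k|i,j}. \tag{2.10}
$$

*Proof of Lemma 1.* Label the indices $1,2,3$. Their correlation matrix $R$ is the Gram matrix of linearly independent unit vectors $v_1,v_2,v_3\in\mathbb R^3$. Let $T$ be the flat triangle with these vertices, $A$ its area, and $\theta_k$ its angle at $v_k$. Then

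$$
\kappa_{k|i,j}=(v_i-v_k)^\top(v_j-v_k)=\ell_{i,k}\ell_{j,k}\cos\theta_k=\tfrac12\big(\ell_{i,k}^2+\ell_{j,k}^2-\ell_{i,j}^2\big).
$$

At most one of the three coefficients is negative. If $\kappa_{3|1,2}<0$, their sum is $\ell_{1,3}^2+\ell_{2,3}^2+|\kappa_{3|1,2}|\ge3|\kappa_{3|1,2}|$. This proves (2.8).

The circumradius of $T$ is at most one. By the law of sines, $\sin\theta_k\ge\ell_{i,j}/2$, and so $\cos^2\theta_k\le(1+\rho_{i,j})/2$. The left-hand side of (2.9) has at most one nonzero term, which is therefore at most $\ell_{1,2}\ell_{1,3}\ell_{2,3}/2$. The right-hand side equals this quantity times $\sum_k\cos\theta_k=1+4\prod_k\sin(\theta_k/2)\ge1$. This proves (2.9).

For (2.10), let $\Omega\in(0,2\pi)$ be the solid angle of the cone generated by $v_1,v_2,v_3$. The classical formula of Euler and Lagrange [7] states that $\cot(\Omega/2)=Q/\sqrt{\det R}$, where $Q=1+\rho_{1,2}+\rho_{1,3}+\rho_{2,3}$. Direct expansion shows that

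$$
P:=Q^2+\det R=2\prod_{i<j}(1+\rho_{i,j}).
$$

Hence $\cos(\Omega/2)=Q/\sqrt P$ and $\sin(\Omega/2)=\sqrt{(\det R)/P}$. Differentiating the cosine and using $2(1+\rho_{i,j})-Q=\kappa_{k|i,j}$, we get

$$
\sqrt{\det R}\ \frac{\partial\Omega}{\partial\rho_{i,j}}=-\frac{\kappa_{k|i,j}}{1+\rho_{i,j}}.
$$

So the left-hand side of (2.10) is $\sqrt{\det R}\,|\Omega'(0)|$, where $\Omega(s)$ is the solid angle generated by three vectors with Gram matrix $R_s=R+s(K_{i,j})_{i,j\le3}$. The standard Gaussian measure of this cone is

$$
\frac{\Omega(s)}{4\pi}=\frac{\sqrt{\det R_s}}{(2\pi)^{3/2}}\int_{(0,\infty)^3}e^{-u^\top R_su/2}\,du .
$$

For small $s>0$ we have $(1-s\eta)R\preceq R_s\preceq(1+s\eta)R$. By scaling, $\Omega(s)/\Omega$ lies between $\{(1-s\eta)/(1+s\eta)\}^{3/2}$ and its reciprocal. Thus $|\Omega'(0)|\le3\eta\Omega$.

It remains to bound $\sqrt{\det R}\,\Omega$. Let $h$ be the distance from the origin to the plane of $T$. Then

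$$
\sqrt{\det R}=2Ah,\qquad h\Omega=\int_Th^2\|z\|_2^{-3}\,dz .
$$

Take a chord of the circumcircle of $T$, of length $\ell$ and at distance $p\ge h$ from the origin. Since $p^2+\ell^2/4=1$, the integral of $h^2\|z\|_2^{-3}$ along it is

$$
h^2\int_{-\ell/2}^{\ell/2}(p^2+t^2)^{-3/2}dt=h^2\ell/p^2\le\ell .
$$

Slice $T$ parallel to its longest side, which has length $a$, say, and opposite angle $\theta\ge\pi/3$. If $\theta\ge\pi/2$, the chords containing the slices have length at most $a$. Otherwise their length is at most the diameter $a/\sin\theta\le2a/\sqrt3$. The altitude onto the longest side is $2A/a$, so $h\Omega\le4A/\sqrt3$.

The left-hand side of (2.10) is therefore at most $3\eta\cdot2A\cdot4A/\sqrt3=2\sqrt3\,\eta\cdot4A^2$. Finally, Heron's formula reads $4A^2=\sum_{\rm cyc}(1-\rho_{i,j})\kappa_{k|i,j}$. ∎

*Proof of Theorem 3.* Fix $x$ and drop it from the notation. Integrating the identity in (2.7) along the line and summing over $i$ gives, by (2.3),

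$$
\sum_{i<j}(1-\rho_{i,j})\langle G_{i,j}\rangle=\tfrac12\mathbb E\xi_J\le w/2. \tag{2.11}
$$

If we first multiply by $(y_i)_+$, and note that $\langle(y_i)_+DG_i\rangle=-\langle I\{y_i>0\}G_i\rangle\le0$, we get

$$
\sum_{i<j}(1-\rho_{i,j})B_{i,j}\le\sum_i\sum_{j\ne i}(1-\rho_{i,j})\langle(y_i)_+G_{i,j}\rangle\le\sum_i\langle(y_i)_+^2G_i\rangle\le w^2. \tag{2.12}
$$

For $j\ne i$, differentiating (2.6) in $y_j$ gives $\sum_k\rho_{i,k}G_{i,j,k}=-y_iG_{i,j}$. The same holds with $i$ and $j$ exchanged. Since $\kappa_{k|i,j}=0$ for $k\in\{i,j\}$, it follows that

$$
(1+\rho_{i,j})DG_{i,j}=-(y_i+y_j)G_{i,j}+\sum_{k\ne i,j}\kappa_{k|i,j}G_{i,j,k}. \tag{2.13}
$$

All derivatives of $G$ on the right-hand side are nonnegative. We use (2.13) in two ways. Taking negative parts and applying (2.2) gives

$$
(1+\rho_{i,j})V(G_{i,j})\le B_{i,j}+\sum_{k\ne i,j}(\kappa_{k|i,j})_-\langle G_{i,j,k}\rangle. \tag{2.14}
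$$

Also, $\langle DG_{i,j}\rangle=0$, so for any symmetric weights $\omega_{i,j}\ge0$,

$$
\sum_{\{i,j,k\}}\langle G_{i,j,k}\rangle\sum_{\rm cyc}\omega_{i,j}\kappa_{k|i,j}=\sum_{i<j}\omega_{i,j}\langle(y_i+y_j)G_{i,j}\rangle\le\sum_{i<j}\omega_{i,j}B_{i,j}, \tag{2.15}
$$

where the first sum runs over three-element sets.

To prove (ii), sum (2.14) over $i<j$, and apply (2.8) and then (2.15) with $\omega_{i,j}=1$.

To prove (i), take $\alpha>0$. For a pair with $1-\rho_{i,j}^2\ge\alpha^2$, (2.14) implies

$$
V(G_{i,j})\le\frac{(1-\rho_{i,j})B_{i,j}}{\alpha^2}+\frac1\alpha\sum_{k\ne i,j}\frac{\sqrt{1-\rho_{i,j}^2}}{1+\rho_{i,j}}(\kappa_{k|i,j})_-\langle G_{i,j,k}\rangle .
$$

Sum the right-hand side over all pairs. The first terms contribute at most $w^2/\alpha^2$ by (2.12). By (2.9) and (2.15) with $\omega_{i,j}=\ell_{i,j}$, the second terms contribute at most $(2\alpha)^{-1}\sum_{i<j}\ell_{i,j}B_{i,j}$. Every pair has $\ell_{i,j}\ge\alpha$, and hence $\ell_{i,j}\le2(1-\rho_{i,j})/\alpha$. So this contribution is also at most $w^2/\alpha^2$. The particular case follows from (2.2) with $\alpha^2=1-\max_{i\ne j}\rho_{i,j}^2$.

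To prove (iii), let $K_\pm=(K_{i,i}+K_{j,j})/2\pm K_{i,j}$. Testing $K$ on $e_i\pm e_j$ gives $|K_\pm|\le\eta(1\pm\rho_{i,j})$. Therefore

$$
|H_{i,j}|=\tfrac12\big|(1-\rho_{i,j})K_+-(1+\rho_{i,j})K_-\big|\le\eta(1-\rho_{i,j}^2).
$$

Let $U=\sum_{i<j}(1-\rho_{i,j})\langle(y_i+y_j)G_{i,j}\rangle$. By (2.12) and the identity $|a|=2a_+-a$,

$$
U\le w^2,\qquad\sum_{i<j}(1-\rho_{i,j})\langle|y_i+y_j|G_{i,j}\rangle\le2w^2-U .
$$

Multiply (2.13) by $H_{i,j}/(1+\rho_{i,j})$, sum over $i<j$, and collect the three terms belonging to each triple. Then (2.10) and the equality in (2.15) with $\omega_{i,j}=1-\rho_{i,j}$ give

$$
2V\Big(\sum_{i<j}H_{i,j}G_{i,j}\Big)\le\eta(2w^2-U)+2\sqrt3\,\eta U\le(1+2\sqrt3)\eta w^2\le\tfrac92\eta w^2. \qquad∎
$$

## 3. COMPARISON OF THE DISTRIBUTIONS OF GAUSSIAN MAXIMA

Before proving Theorem 1 we record its one-sided form for distribution functions, which needs no restriction on the variances. Let $\Delta_+=\Delta^{\rm diag}+\max_{i\ne j}(\Delta_{i,j})_+$.

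**Corollary 1.** *Let $X$ and $Y$ be Gaussian vectors with a common mean and arbitrary positive variances. For every $x\in\mathbb R^d$,*

$$
\mathbb P\{Y_i\le x_i\ \forall i\}-\mathbb P\{X_i\le x_i\ \forall i\}\le\min\bigg\{3w\sqrt{\Delta_+\log(4d)},\ \frac{2w^2\Delta_+}{1-(\rho^*)^2}\bigg\}+(1+w^2)\Delta^{\rm diag},
$$

*where the second entry is omitted if $\rho^*=1$.*

The case $\Delta_+=0$ is Slepian's inequality. By (1.2), the corollary contains the one-sided $\log d$ bounds of [13, Theorem 1] up to numerical constants. That theorem also offers an alternative to $\log d$ which depends on the threshold, and we do not recover this alternative.

The proof uses Slepian's interpolation. For the square-root rate we first add independent Gumbel noise. This is the familiar probabilistic form of the softmax smoothing in [1, 2], and a closely related representation by random thresholds is used in [4].

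*Proof of Theorem 1.* **Step 1: reductions.** Replace each covariance matrix $\Sigma$ by $(1-\varepsilon)\Sigma+\varepsilon\,{\rm diag}(\Sigma)$. This preserves the variances and does not increase $\Delta$, $\Delta_+$, $\rho^*$ or $\eta_3$. As $\varepsilon\to0$, the maxima converge in law, and the width converges to $w$ because $w(\cdot)$ is continuous on the compact set of correlation matrices. Total variation distance is lower semicontinuous under weak convergence. We may therefore assume that $\Sigma^X$ and $\Sigma^Y$ are positive definite. By scaling, we also take $\sigma=1$.

Let $\xi(s)\sim N(0,\rho(s))$ and $M_s=\max_i\{\mu_i+\xi_i(s)\}$. All standard deviations lie in $[1,1+\delta/2]$, so (2.5) gives

$$
d_{\rm TV}(X_{\max},M_0)+d_{\rm TV}(Y_{\max},M_1)\le(1+w^2)\delta. \tag{3.1}
$$

It remains to bound $d_{\rm TV}(M_0,M_1)$ by each entry of the minimum in (1.3).

**Step 2: the linear bounds.** Put $K_{i,j}(s)=(\Sigma^Y_{i,j}-\Sigma^X_{i,j})/\sqrt{\Sigma_{i,i}(s)\Sigma_{j,j}(s)}$. Then

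$$
\rho_{i,j}'(s)=K_{i,j}(s)-\rho_{i,j}(s)\{K_{i,i}(s)+K_{j,j}(s)\}/2 .
$$

Since $\Sigma_{i,i}(s)\ge\sigma_i^2$, we have

$$
|\rho'_{i,j}(s)|\le\Delta,\qquad\rho'_{i,j}(s)\le\Delta_+. \tag{3.2}
$$

The Cauchy–Schwarz inequality gives $|\rho_{i,j}(s)|\le\rho^*$ for $i\ne j$. Also, $|u^\top K(s)u|\le\eta_3\,u^\top\rho(s)u$ whenever $u$ has at most three nonzero entries.

Let $G(\cdot\,;s)$ be the distribution function of $\xi(s)$, and set $x=-\mu$. Plackett's identity [11] states that

$$
\partial_sG(y;s)=\sum_{i<j}\rho'_{i,j}(s)G_{i,j}(y;s). \tag{3.3}
$$

The density of $M_s$ is $DG(x+t\mathbf 1;s)$. Applying $D$ to (3.3) and integrating, we obtain

$$
d_{\rm TV}(M_0,M_1)\le\int_0^1V_x\Big(\sum_{i<j}\rho'_{i,j}(s)G_{i,j}(\cdot\,;s)\Big)ds. \tag{3.4}
$$

Theorem 3(i) with $\alpha^2=1-(\rho^*)^2$, together with (3.2), gives the second entry of (1.3). Theorem 3(iii) gives the third.

**Step 3: the square-root bound.** Let $\gamma_1,\dots,\gamma_d$ be independent of each other and of the Gaussian vectors, with $\mathbb P\{\gamma_i\le z\}=\exp(-e^{-z})$. For $\tau>0$, let

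$$
\bar M_s=\max_i\{\mu_i+\xi_i(s)+\tau\gamma_i\}.
$$

For $z\ge0$ we have $\mathbb P\{|\gamma_i|>z\}\le(1+1/e)e^{-z}$. A union bound then gives $\mathbb E\|\gamma\|_\infty\le1+\log\{(1+1/e)d\}\le\log(4d)$. Applying (2.4) conditionally on $\gamma$, we find

$$
d_{\rm TV}(M_s,\bar M_s)\le\tau w\log(4d). \tag{3.5}
$$

Fix $s$ and omit it from the notation. The distribution function of $\xi+\tau\gamma$ is $\bar G(y)=\mathbb EG(y-\tau\gamma)$. We claim that

$$
\sum_{i<j}V_x(\bar G_{i,j})\le w/\tau. \tag{3.6}
$$

Let $g(y)$ be either $1$ or $(y_i+y_j)_+$. Then $g(y)G_{i,j}(y)=\partial_i\partial_j\mathbb E[g(\xi)I\{\xi_k\le y_k\ \forall k\}]$. Averaging over the Gumbel shift gives

$$
\mathbb E\big[(gG_{i,j})(y-\tau\gamma)\big]=\partial_i\partial_j\,\mathbb E\Big[g(\xi)\exp\Big(-\sum_ke^{(\xi_k-y_k)/\tau}\Big)\Big].
$$

At $y=x+t\mathbf 1$ the right-hand side equals $\tau^{-2}\mathbb E[g(\xi)p_ip_jS_t^2e^{-S_t}]$, where

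$$
S_t=\sum_ke^{(\xi_k-x_k-t)/\tau},\qquad p_i=e^{(\xi_i-x_i)/\tau}/S_0 .
$$

The weights $p_i$ sum to one and do not depend on $t$. The function $t\mapsto S_t^2e^{-S_t}$ is unimodal, with maximum $4e^{-2}$ and integral $\tau$. The two choices of $g$ therefore give

$$
V_x(\bar G_{i,j})\le\frac{4\,\mathbb E[p_ip_j]}{e^2\tau^2}=\frac{4}{e^2\tau}\,\mathbb E\langle G_{i,j}\rangle_{x-\tau\gamma},\qquad
\mathbb EB_{i,j}(x-\tau\gamma)=\frac1\tau\mathbb E\big[(\xi_i+\xi_j)_+p_ip_j\big].
$$

The first relation and (2.11) yield

$$
\sum_{i<j}(1-\rho_{i,j})V_x(\bar G_{i,j})\le\frac{2w}{e^2\tau}.
$$

Next, $V_x(\bar G_{i,j})\le\mathbb EV_{x-\tau\gamma}(G_{i,j})$ by Jensen's inequality, and $\sum_{i<j}(\xi_i+\xi_j)_+p_ip_j\le\xi^*$. So the second relation and Theorem 3(ii) yield

$$
\sum_{i<j}(1+\rho_{i,j})V_x(\bar G_{i,j})\le\frac{4w}{3\tau}.
$$

Adding the last two displays proves (3.6), because $e^{-2}+2/3<1$.

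Identity (3.3) is preserved by averaging over $\gamma$, so (3.4) holds for $\bar M_s$ and $\bar G$. Together with (3.2), (3.5) and (3.6), this gives

$$
d_{\rm TV}(M_0,M_1)\le2\tau w\log(4d)+\Delta w/\tau .
$$

The infimum over $\tau>0$ is $2\sqrt2\,w\sqrt{\Delta\log(4d)}$, which proves (1.3).

**Step 4: absolute values.** Run the same argument for $(X,-X)$ and $(Y,-Y)$ in $\mathbb R^{2d}$. Doubling does not change $\eta_3$ or $\delta$. After the regularization in Step 1, the correlation of a pair $(i,d+i)$ equals $-(1-\varepsilon)$ for all $s$, so these pairs do not contribute to (3.3). All other pairs satisfy $|\rho'_{i,j}(s)|\le\Delta$ and $|\rho_{i,j}(s)|\le\rho^*$, with $\Delta$ and $\rho^*$ those of the original vectors. Every pair satisfies $2(1-\rho_{i,j}(s))\ge1-(\rho^*)^2$. Theorem 3(i) thus applies with the same $\alpha$, and Steps 2 and 3 go through with $2d$ in place of $d$. ∎

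*Proof of Corollary 1.* Replace $X_i$ and $Y_i$ by $(X_i-x_i)/\sigma_i$ and $(Y_i-x_i)/\sigma_i$. This leaves $\Delta_{i,j}$, $\rho^*$ and $w$ unchanged and puts all variances in $[1,1+\Delta^{\rm diag}]$. The maxima have no atoms, so we may again assume positive definiteness.

By (3.1), it suffices to bound $\mathbb P\{M_1\le0\}-\mathbb P\{M_0\le0\}$. Since $G_{i,j}\ge0$, (3.2) and (3.3) give $\partial_sG\le\Delta_+\sum_{i<j}G_{i,j}$, and likewise for $\bar G$. By (2.2), the linear bound follows from Theorem 3(i). The square-root bound follows from (3.5) and (3.6) after optimizing $\tau$. ∎

*Proof of (1.2).* Choose $t\ge0$ with $\Phi(-t)=1/d$, and let $\lambda(t)=\varphi(t)/\Phi(-t)$. Then

$$
\mathbb E(\xi^*)^2\le t^2+\sum_i\mathbb E\big[(\xi_i^2-t^2)I\{\xi_i>t\}\big]=1+t\lambda(t).
$$

The function $-2\log\Phi(-t)-1-t\lambda(t)$ is positive at zero. Its derivative $\lambda-t\lambda'$ is positive by the standard inequalities $\lambda(t)>t$ and $\lambda'(t)<1$. Hence $w^2\le2\log d$.

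For the other bound, write $\xi_i(s)=a_i\xi_i(0)+b_i\xi_i(1)$ with $\xi(0)$ and $\xi(1)$ independent, $a_i,b_i\ge0$, and $a_i^2+b_i^2=1$. The Cauchy–Schwarz inequality gives $\xi^*(s)^2\le\xi^*(0)^2+\xi^*(1)^2$. ∎

## 4. LOWER BOUNDS

The order $\sqrt\Delta\log d$ is known to be attained in Kolmogorov distance [3, Proposition B.1]. For the linear rate, write $\alpha^2=1-(\rho^*)^2$. Fang, Koike, Liu and Zhao [8, Remark 1.3] noted a lower bound of order $\alpha^{-1}\Delta\log d$ and left open whether the factor $\alpha^{-2}$ in their upper bound is optimal. Part (i) below shows that it is. Parts (ii) and (iii) concern the form of Theorem 1.

**Theorem 4.** *There are numerical constants $c,C>0$ for which the following hold. In each part, $X$ and $Y$ have a common mean.*

(i) *Let $n\ge8$ and $N\ge3$ be integers, $d=n+\binom n2(N-1)$, and $0<\Delta\le cN^{-4}(\log d)^{-2}$. There are $X,Y$ with unit variances, covariance error $\Delta$, $\rho^*=\cos(\pi/(2N))$ and $w^2\le C\log n$, such that*

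$$
\mathbb P\{X_{\max}\le0\}-\mathbb P\{Y_{\max}\le0\}\ge\frac{c\,\Delta\log n}{1-(\rho^*)^2}.
$$

(ii) *For all large $d$ there are $X,Y$ with $1\le{\rm Var}(X_i)\le4$, $w^2\le2$ and $\Delta\asymp d^{-4}$, such that $d_{\rm TV}(X_{\max},Y_{\max})\ge c\Delta^{1/4}$.*

(iii) *For every $d\ge3$ there are $X,Y$ with unit variances, $w\le2$ and $\eta_2>0$, such that $d_{\rm TV}(X_{\max},Y_{\max})\ge(d-2)\eta_2/30$.*

In (i) the width and the correlation gap are controlled by separate parameters. Taking $n=N$ and the largest permitted $\Delta$ gives $\log n\asymp\log d$ and $|\log\Delta|\asymp\log(1/\alpha)$. So the exponent of $\alpha$ cannot be improved even if a factor $|\log\Delta|$ is allowed, as in [8].

*Proof of Theorem 4.* (i) We round off each corner of codimension two of an orthant with $N-1$ new faces. Let $\theta=\pi/(2N)$, define $u$ by $\Phi(-u)=1/n$, and put $r=1/u$. Then $u\ge1$ and $u^2\asymp\log n$. Index the coordinates by the $d$ distinct unit vectors

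$$
v=\cos(k\theta)e_a+\sin(k\theta)e_b\in\mathbb R^n,\qquad a<b,\quad0\le k\le N.
$$

Let $Z\sim N(0,I_n)$ and $\zeta\sim N(0,I_d)$ be independent. Put $\xi_v=v^\top Z$, $x_v=u\|v\|_1+r$, $\varepsilon=\Delta/\cos\theta$, and

$$
X=\xi-x,\qquad Y=\sqrt{1-\varepsilon}\,\xi+\sqrt\varepsilon\,\zeta-x .
$$

The correlations $\rho_{v,v'}$ of $\xi$, for $v\ne v'$, lie in $[0,\cos\theta]$. They equal $\cos\theta$ for neighbors on an arc. So $\Delta$ and $\rho^*$ are as stated. Since $\xi^*\le\sqrt2\max_a(Z_a)_+$, we have $w\le2\sqrt{\log n}+\sqrt{2\varepsilon\log d}\le C\sqrt{\log n}$.

Define $G_{v,v'}$ for $\xi$ by the right-hand side of (2.1). Plackett's identity for $\sqrt{1-s}\,\xi+\sqrt s\,\zeta$, followed by conditioning on $\zeta$, gives

$$
\mathbb P\{X_{\max}\le0\}-\mathbb P\{Y_{\max}\le0\}=\int_0^\varepsilon\sum_{\{v,v'\}}\frac{\rho_{v,v'}}{1-s}\,\mathbb EG_{v,v'}(y^s)\,ds,\qquad y^s=\frac{x-\sqrt s\,\zeta}{\sqrt{1-s}}. \tag{4.1}
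$$

All terms are nonnegative. Put $\beta=r\theta^2/10$. Since $\mathbb E\|y^s-x\|_\infty\le C\sqrt{s\log d}$, the restriction on $\Delta$ ensures that $\|y^s-x\|_\infty\le\beta$ with probability at least $1/2$.

Fix $y$ with $\|y-x\|_\infty\le\beta$. Fix also $a<b$, denote the corresponding arc by $v_0,\dots,v_N$, and let $1\le k\le N-2$. The conditions $\xi_{v_k}=y_{v_k}$ and $\xi_{v_{k+1}}=y_{v_{k+1}}$ determine $p=(Z_a-u)e_a+(Z_b-u)e_b$. Both $v_k^\top p$ and $v_{k+1}^\top p$ lie in $[r-\beta,r+\beta]$. For $2\le m\le N-k$,

$$
v_{k+m}=\frac{\sin(m\theta)\,v_{k+1}-\sin((m-1)\theta)\,v_k}{\sin\theta},
$$

and hence

$$
\begin{aligned}
v_{k+m}^\top p&\le r\,\frac{\cos((m-\frac12)\theta)}{\cos(\theta/2)}+(2m-1)\beta\\
&\le r-2r\sin\frac{m\theta}2\sin\frac{(m-1)\theta}2+(2m-1)\beta\ \le\ r-\beta .
\end{aligned}
$$

The last step uses $\sin z\ge2z/\pi$ on $[0,\pi/2]$ and $\pi^2<10$. By symmetry, $v_l^\top p\le r-\beta$ for all $l\ne k,k+1$. The cases $l=0$ and $l=N$ give $p_a,p_b\le r-\beta$. Together with $v_k^\top p\ge r-\beta$, this forces $p_a,p_b\ge0$.

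A vector $v$ off this arc has at most one nonzero coordinate among $a,b$. So it satisfies $v^\top(Z-u\mathbf 1)\le r-\beta$ as soon as $Z_j\le u$ for all $j\ne a,b$. On that event all the remaining constraints $\xi_v\le y_v$ hold. Therefore

$$
G_{v_k,v_{k+1}}(y)\ge\frac{\varphi^2(u+r)}{\sin\theta}\,\Phi^{n-2}(u)\ge\frac{e^{-4}u^2}{n^2\sin\theta},
$$

where we used $\varphi(u+r)\ge e^{-3/2}\varphi(u)\ge e^{-3/2}u/n$. There are $\binom n2(N-2)$ such pairs, each with correlation $\cos\theta$. Substituting in (4.1) gives the lower bound $c\Delta u^2/\sin^2\theta$, which proves (i).

(ii) Let $N=d-1$, $h=1/(2N)$ and $q(t)=t-t^2/2$. For $0\le i\le N$, define the increasing affine functions

$$
z_i(t)=(1-ih)t+(ih)^2/2=q(t)+(t-ih)^2/2. \tag{4.2}
$$

Let $Z,Z'$ be independent standard normal variables and $\varepsilon=h^2/4$. Put

$$
X_i=z_i^{-1}(Z),\qquad Y_i=z_i^{-1}\big(Z+(-1)^i\varepsilon Z'\big).
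$$

Then $1\le{\rm Var}(X_i)\le4$ and $\Delta=2\varepsilon^2$. Also $w^2\le2$, because $\Sigma(s)$ has rank at most two. The difference of the distribution functions of $X_{\max}$ and $Y_{\max}$ is

$$
F(t)=\Phi\Big(\min_iz_i(t)\Big)-\mathbb E\,\Phi\Big(\min_i\{z_i(t)-(-1)^i\varepsilon Z'\}\Big).
$$

Let $0\le j<N$. At $t=jh$, the two minima are $q(t)$ and $q(t)+\varepsilon-\varepsilon|1+(-1)^jZ'|$. At $t=(j+\frac12)h$, they are $q(t)+h^2/8$ and $q(t)+h^2/8-\varepsilon|Z'|$. Taylor's formula gives, uniformly in $j$,

$$
F\big((j+\tfrac12)h\big)-F(jh)=\varepsilon\,\varphi(q(jh))\big(1+\mathbb E|Z'|-\mathbb E|1+Z'|\big)+O(h\varepsilon).
$$

The constant in parentheses is positive. Summing over these $N$ disjoint intervals yields $d_{\rm TV}(X_{\max},Y_{\max})\ge cN\varepsilon$ for large $N$. Since $N\varepsilon\asymp\Delta^{1/4}$, this proves (ii).

(iii) Let $N=d-2$, with $h$, $q$ and $z_i$ defined as in (ii). In $\mathbb R^2$, take $v_*=(1,0)^\top$ and $v_i=(\cos a_i,\sin a_i)^\top$ for $0\le i\le N$, where $a_i=2\arctan(1-ih)$. Then $0\le v_*^\top v_i\le3/5$. Put $x_*=0$ and $x_i=(ih)^2\sin(a_i)/2$, so that

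$$
v_i^\top(t,z)^\top\le x_i+t\quad\Longleftrightarrow\quad z\le z_i(t).
$$

Let $\rho$ be the Gram matrix of these $d$ vectors. Let $H$ be symmetric with $H_{*,i}=(-1)^i$ and all entries other than $H_{*,i}$ and $H_{i,*}$ equal to zero. Take

$$
\mu=-x,\qquad\Sigma^X=(1-s)\rho+sI_d,\qquad\Sigma^Y=\Sigma^X+\varepsilon H .
$$

For fixed $s\in(0,1)$ and small $\varepsilon>0$, both matrices are positive definite. Let $G$ be the distribution function of $N(0,\Sigma^X)$. By Plackett's identity,

$$
F(t):=\mathbb P\{Y_{\max}\le t\}-\mathbb P\{X_{\max}\le t\}=\varepsilon\sum_i(-1)^iG_{*,i}(x+t\mathbf 1)+o(\varepsilon).
$$

At $t=jh$ with $0\le j\le N$, (4.2) shows that $z_j(t)<z_i(t)$ for all $i\ne j$. As $s\to0$, the conditional law in (2.1) converges to a point mass. Hence $G_{*,i}(x+t\mathbf 1)\to0$ for $i\ne j$, while

$$
G_{*,j}(x+t\mathbf 1)\to\frac{\varphi(t)\varphi(q(t))}{\sin a_j}>\frac1{10}.
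$$

Choose $s$ small and then $\varepsilon$ small. Then $(-1)^jF(jh)\ge\varepsilon/10$ for all $j$, and $w\le2$ because $w^2(\rho)\le2$. Moreover, $0<\eta_2\le\varepsilon/(2/5-\varepsilon)\le3\varepsilon$. The distance $d_{\rm TV}(X_{\max},Y_{\max})$ is half the total variation of $F$, so it is at least $N\varepsilon/10\ge(d-2)\eta_2/30$. ∎

## REFERENCES

[1] S. Chatterjee, An error bound in the Sudakov–Fernique inequality. 2005, arXiv:math/0510424.

[2] V. Chernozhukov, D. Chetverikov, and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162** (2015), 47–70.

[3] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike, Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50** (2022), 2562–2586.

[4] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike, Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. 2026, arXiv:2611.21474.

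[5] V. Chernozhukov and Y. Koike, Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. 2026, arXiv:2612.24214.

[6] L. Devroye, A. Mehrabian, and T. Reddad, The total variation distance between high-dimensional Gaussians with the same mean. 2018, arXiv:1810.08693.

[7] F. Eriksson, On the measure of solid angles. *Math. Mag.* **63** (1990), 184–187.

[8] X. Fang, Y. Koike, S.-H. Liu, and Y.-K. Zhao, High-dimensional central limit theorems by Stein's method in the degenerate case. 2023, arXiv:2305.17365.

[9] M. E. Lopes and R. Masini, High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. 2026, arXiv:2611.17923.

[10] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric aspects of functional analysis*, pp. 169–187, Springer, 2003.

[11] R. L. Plackett, A reduction formula for normal multivariate integrals. *Biometrika* **41** (1954), 351–360.

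[12] D. Slepian, The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.* **41** (1962), 463–501.

[13] C.-H. Zhang, Second- and higher-order Gaussian anticoncentration inequalities and error bounds in Slepian's comparison theorem. In *Proc. Int. Cong. Math. 2022*, Vol. 7, pp. 5594–5615, EMS Press.

[14] High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. Preprint, 2026, arXiv:2612.39623.
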